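\documentclass[letterpaper,conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assump}{Assumption}[section]

\def\RR{\mathbb{R}}
\def\PP{\mathbb{P}}
\def\EE{\mathbb{E}}
\def\YY{\mathcal{Y}}
\def\dKL{d_{KL}}
\def\on{\mathbf{1}}
\def\Qone{(\textit{Q1})}
\def\Qtwo{(\textit{Q2})}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Query Cost of Language Model Alignment with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Best-of-$n$ and KL-constrained reinforcement learning (RL) are asymptotically equivalent for i.i.d.\ and Markov language models (LMs), but the equivalence uses $n=e^D$ reward evaluations for a KL budget $D$. We determine the order of the number of evaluations needed when the LM and the reward may have arbitrary memory. We assume that each token changes the expected final reward only slightly, that the accumulated variance of these changes is stable over the KL ball, and that $D$ is at most a small multiple of the response length. Suppose that the expected final reward can be queried exactly at $s$ equally spaced positions, so that $s=1$ means that only complete responses are scored. Then $O(D+D^2/s)$ queries give nearly the optimal reward within the budget. Conversely, for large $D$ and every LM with enough min-entropy per token, $\Omega(D+D^2/s)$ queries are necessary in the worst case over such rewards. The optimal cost is therefore $\Theta(\log^2 n)$ with outcome rewards, and $\Theta(\log n)$ with one scored position per nat. If the variance accrues at a constant rate and the length tends to infinity with $D$ and $s$ fixed, the same order of queries, in expectation, brings the \textit{unnormalized} KL-divergence to the RL solution below any prescribed level.
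\end{abstract}

\section{Introduction}

Alignment replaces a reference language model (LM) $Q$ by a nearby distribution with a larger expected reward. The usual benchmark is KL-constrained reinforcement learning (RL), which maximizes the reward over all distributions within KL-divergence $D$ of $Q$. The usual alternative is best-of-$n$, which scores $n$ independent responses and returns the best one \cite{beirami}.

Yang et al.\ \cite{yang} proved that the two methods agree asymptotically for $m$ i.i.d.\ tokens, an additive reward and $D=m\delta$. Balasundaram and Rameshwar \cite{br} extended this to Markov LMs with local rewards. Both results take $n=e^D$. Softer selection rules \cite{verdun,expbon} do not remove this cost, since any rule that returns one of $n$ independent samples has density at most $n$ with respect to $Q$, and so spends at most $\log n$ nats. The experiments in \cite{paes} likewise find best-of-$n$ nearly optimal and point to the need for cheaper methods. This leads to a first question: \textit{How many reward evaluations does it take to reach the KL-constrained RL solution, if the LM and the reward can depend on the entire past?}

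Cheaper methods build the response in pieces. Blockwise decoding \cite{mudgal}, backtracking \cite{rohatgi} and beam search \cite{he} rely on scores for partial responses. Such scores come from process supervision \cite{lightman}, or are estimated by completing a prefix many times \cite{tesauro,shepherd}. The estimates appear wasteful, because every completed response carries information about all of its prefixes. Hence a second question: \textit{Can an adaptive search reuse outcome rewards well enough to match process rewards, and if not, how much are intermediate scores worth?} For learning under a coverage condition, \cite{jia} shows that the two kinds of supervision differ by at most polynomial factors in the horizon. For search in a tree with random edge weights, linear-time algorithms are known when every node can be evaluated \cite{aldous,pemantle}, including for approximating the Gibbs distribution \cite{ho}. Gaussian trees observed through their leaves were used for inference in \cite{hennig}. We are not aware of matching query bounds for the leaf-only problem.

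\noindent\textbf{Our Contributions.} We answer both questions up to constant factors, under conditions of the type used in the martingale central limit theorem and for budgets that are large but at most a small multiple of $m$. With $s$ scored positions, the worst-case cost is
\[
\Theta\big(D+D^2/s\big).
\]
The upper bound is non-asymptotic and requires neither a Markov LM nor an additive reward. The lower bound applies to all adaptive algorithms, even those that know the LM, provided that its tokens have enough min-entropy. It follows from a fourth-moment inequality: in a tree with Gaussian weights, $T$ leaf queries can only find a leaf $O(T^{1/4})$ standard deviations above the mean. For long responses whose variance accrues at a constant rate, we also give a recursive sampler that approximates the RL distribution itself, with a bound on its expected cost that does not depend on the accuracy.

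The proofs of several lemmas are in the appendices.

\section{Problem Formulation and Our Results}

\subsection{Notation and Assumptions}

We fix a prompt and omit it from the notation. An LM $Q$ gives a next-token distribution on a finite set $\YY$ after every prefix $y^t=(y_1,\dots,y_t)$, $0\le t<m$. A token may also stand for a longer step, such as a sentence. The reward is any function $r:\YY^m\to\RR$. The \textit{value} of a prefix is
\[
V(y^t)=\EE_Q[r(Y^m)\mid Y^t=y^t].
\]
Put $W=r-\EE_Q r$, $\sigma^2=\Var_Q(r)$, and
\[
d_t=V(Y^t)-V(Y^{t-1}),\quad A_t=\sum_{i\le t}\EE_Q[d_i^2\mid Y^{i-1}].
\]
Thus $W=\sum_t d_t$ and $\EE_QA_m=\sigma^2$. Logarithms are natural.

\begin{assump}\label{a:steps}
For some $\kappa\ge1$, we have $\sigma^2\ge m/\kappa$, and $\EE_Q[e^{|d_t|}\mid Y^{t-1}]\le4$ after every prefix.
\end{assump}

The constant $4$ only fixes the unit of reward. The assumption says that no token matters much more than an average token, and it implies $\EE_Q[d_t^2\mid Y^{t-1}]\le8$.

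We measure how far a budget $D$ can move the accumulated variance by
\[
\eta(D)=\sup\big\{\,|\EE_qA_m/\sigma^2-1| : \dKL(q,Q)\le D\big\}.
\]
Replacing $q$ by $q/t+(1-1/t)Q$ and using convexity gives
\begin{equation}\label{e:eta}
\eta(tD)\le t\,\eta(D),\qquad t\ge1.
\end{equation}
One of our results concerns a sequence of instances with $m\to\infty$, and uses a further condition.

\begin{assump}\label{a:clock}
For each $x\in[0,1]$, we have $A_{\lfloor xm\rfloor}/\sigma^2\to x$ in $Q$-probability.
\end{assump}

The next lemma, proved in Appendix~\ref{app:examples}, gives two settings in which these conditions hold.

\begin{lem}\label{l:examples}
(i) Suppose that Assumption~\ref{a:steps} holds with a fixed $\kappa$ and that $A_m/\sigma^2\to1$ in probability. Then $\eta(D)\to0$ for every fixed $D$.

(ii) Consider the model of \cite{br}: a fixed finite irreducible aperiodic chain with reward $\sum_t r(y_{t-1},y_t)$. Suppose that its asymptotic variance is positive. After rescaling $r$ by a constant, Assumption~\ref{a:steps} holds for large $m$, Assumption~\ref{a:clock} holds, and $\eta(D)=O(\sqrt{D/m})$ for $D\ge1$.
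\end{lem}

\subsection{Problem Formulation}

\textbf{KL-constrained RL:} The optimal gain at budget $D$ is
\[
G(D)=\max\{\EE_qW:\dKL(q,Q)\le D\}.
\]
When the constraint is active, as it will be below, the maximizer is the tilted distribution $q_D\propto Qe^{\beta r}$, with $\beta>0$ chosen so that $\dKL(q_D,Q)=D$ \cite{yang}.

\textbf{Query algorithms:} Let $s$ divide $m$ and put $k=m/s$. The positions $k,2k,\dots,m$ are called \textit{checkpoints}. An algorithm may sample from $Q$ after any prefix. A \textit{query} submits any prefix whose length is a checkpoint, and returns its value. For $s=1$, a query is just the reward of a complete response. For $s=m$, the algorithm has an ideal process reward model. Queries may be randomized and adaptive. We write $T$ for their number and $\pi$ for the distribution of the returned response. As with best-of-$n$, $\pi$ averages over all randomness of the algorithm.

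Our two questions now read as follows.

\Qone{} How many queries suffice for $\pi$ to be close to $q_D$, in reward and in KL-divergence?

\Qtwo{} How many queries are necessary, as a function of $D$ and $s$?

\subsection{Our contributions towards \Qone{}}

\begin{thm}\label{t:upper}
For each $\kappa$ there are $\epsilon_0,C>0$ such that the following holds. Suppose that Assumption~\ref{a:steps} holds, and that
\begin{equation}\label{e:hyp}
0<\epsilon\le\epsilon_0,\qquad 1\le D\le\epsilon^2m,\qquad \eta(D)\le\epsilon .
\end{equation}
An algorithm that is given $m,s,\sigma,\kappa,D,\epsilon$ and makes at most $16\epsilon^{-4}(D+D^2/s)$ queries achieves
\begin{gather*}
\dKL(\pi,Q)\le D,\qquad \EE_\pi W\ge(1-C\epsilon)G(D),\\
\dKL(\pi,q_D)\le C\epsilon D.
\end{gather*}
\end{thm}

The proof is in Section~\ref{s:upper}. The gain of best-of-$n$ is at most $G(\log n)$. So, under \eqref{e:hyp} with $D=\log n$, a fraction $1-C\epsilon$ of that gain is available from $O(\epsilon^{-4}\log^2n)$ scored responses.

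As in \cite{yang,br}, the last bound in Theorem~\ref{t:upper} is small only relative to the budget. The next result removes the normalization.

\begin{thm}\label{t:exact}
Fix $s$, $D\ge1$ and $\epsilon>0$, and let $J=\lceil2D\rceil$. There is an algorithm, given also $m$ and $\sigma$, such that along every sequence of instances satisfying Assumption~\ref{a:steps} with a fixed $\kappa$ and Assumption~\ref{a:clock},
\begin{gather*}
\limsup_{m\to\infty}\dKL(\pi,q_D)\le\epsilon,\\
\limsup_{m\to\infty}\EE T\le3000\,(J+J^2/s).
\end{gather*}
\end{thm}

The bound on $\EE T$ does not depend on $\epsilon$. The proof is in Section~\ref{s:exact}.

\subsection{Our contributions towards \Qtwo{}}

Give each nonempty prefix $e$ an independent standard Gaussian weight $\theta_e$, and let $R(y^t)=\sum_{i\le t}\theta_{y^i}$. This is a sum of local rewards of contexts, as in \cite{br}, except that the context is now the whole prefix.

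\begin{thm}\label{t:fourth}
Suppose that an algorithm evaluates $R$ at no more than $T$ prefixes whose lengths are checkpoints, and returns $Y\in\YY^m$. For every vocabulary size,
\[
\EE R(Y)^4\le2916\,s\,m^2(T+1),\quad \EE R(Y)^2\le m(T+1).
\]
\end{thm}

We deduce a converse to Theorems~\ref{t:upper} and~\ref{t:exact}.

\begin{thm}\label{t:lower}
There are absolute constants $c,D_0>0$ with the following property. Let $D_0\le D\le cm$, and let $Q$ be any LM whose next-token probabilities are all at most $m^{-12}$. Consider any algorithm, which may know $Q$, that makes at most $c(D+D^2/s)$ queries. Then there is a reward such that
\begin{enumerate}
\item Assumption~\ref{a:steps} holds with $\kappa=2$, $|A_t-t|\le3/m$ on every response, $\sigma^2=m$, and $\eta\le3/m^2$ at every budget;
\item $\EE_\pi W\le G(D)/2$, and the total variation distance between $\pi$ and $q_D$ is at least $3/4$.
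\end{enumerate}
\end{thm}

Both theorems are proved in Section~\ref{s:lower}. In an irreducible aperiodic chain with at least two states, path probabilities decay geometrically. The entropy condition therefore holds for each such Markov LM once $O(\log m)$ tokens are grouped into one step, with $m$ counting steps.

The converse also covers the expected cost. If $\EE T\le\frac c5(D+D^2/s)$ for all rewards as in 1), then stopping after $c(D+D^2/s)$ queries changes the output with probability at most $1/5$. The total variation distance then exceeds $1/2$ for some such reward, and Pinsker's inequality gives $\dKL(\pi,q_D)\ge1/2$.

Thus outcome rewards cost $\Theta(D^2)$ queries in this class. Checkpoints reduce the cost in proportion to their number until there is about one per nat. Further checkpoints save at most a constant factor.

\section{Approaching the KL-Constrained RL Reward}\label{s:upper}

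The algorithm is a form of blockwise decoding \cite{mudgal} with Monte Carlo value estimates \cite{tesauro}. It makes about $D$ decisions, each worth about $\sigma/\sqrt D$. A continuation to the next checkpoint, which we call a \textit{rollout}, adds noise of size $\sigma/\sqrt s$. Each decision thus takes about $1+D/s$ queries.

In this section, constants depend only on $\kappa$. For a constant $C_1$, let
\[
\lambda=(1-C_1\epsilon)\frac{\sqrt{2D}}{\sigma},\quad L=\Big\lfloor\frac{\epsilon^2m}{D}\Big\rfloor,\quad N=\Big\lceil\frac kL\Big\rceil .
\]
Split the positions into blocks of length $L$, the last of which may be shorter. For each block in turn:
\begin{enumerate}
\item Draw two independent candidate blocks $B,B'$ from $Q$, given the current prefix.
\item From each candidate, draw $N$ independent rollouts to the first checkpoint at or after its end, and query them. Let $S$ be the average value for $B$ minus that for $B'$.
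\item Append $B$ with probability $\frac12(1+\clip(\lambda S))$, and $B'$ otherwise. Here $\clip$ is the projection onto $[-1,1]$.
\end{enumerate}

\begin{lem}\label{l:alg}
For suitable $C_1$ and $\epsilon_0$, under the hypotheses of Theorem~\ref{t:upper}, we have $\dKL(\pi,Q)\le D$ and $\EE_\pi W\ge(1-C\epsilon)\sigma\sqrt{2D}$.
\end{lem}

The proof is in Appendix~\ref{app:alg}. The next lemma, proved in Appendix~\ref{app:frontier}, shows that this gain is nearly optimal. Its upper bound is a martingale version of the square-root bound in \cite{mroueh}.

\begin{lem}\label{l:frontier}
Under the same hypotheses, with $\epsilon_0$ small enough,
\[
G(D)=(1+O(\epsilon))\,\sigma\sqrt{2D}.
\]
The constraint is active, and $D\le\beta G(D)\le4D$. If $D\ge16$, then $q_D(W\le G(D)/16)\le e^{-D/16}$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:upper}]
Since $\epsilon^2m/(2D)\le L\le m$, there are at most $4D/\epsilon^2$ blocks, and $N\le1+2D/(\epsilon^2s)$. Each block takes $2N$ queries, which gives the query bound. The two lemmas give the bounds on $\dKL(\pi,Q)$ and on the gain. Finally, as in \cite{yang},
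\[
\dKL(\pi,q_D)=\dKL(\pi,Q)-D+\beta\big(G(D)-\EE_\pi W\big),
\]
and the right side is $O(\epsilon D)$.
\end{proof}

\section{Sampling the KL-Constrained RL Solution}\label{s:exact}

We first work in a \textit{Brownian model}. A prefix is a standard Brownian path on an interval $[0,x]\subseteq[0,1]$, its value is its endpoint, and the checkpoints are the positive multiples of $1/s$. The target is Brownian motion with drift $b=\sqrt{2D}$.

Ordinary rejection sampling cannot be exact even on a short interval, because the exponential tilt is unbounded. We cover its upper tail by occasionally proposing from twice the drift, and we generate that proposal recursively.

The procedure $\mathsf{Tilt}(x,h,a)$ extends a prefix from $x$ to $x+h$ with drift $a$, where $a^2h\le1$. Let $x^*$ be the first checkpoint at or after $x+h$, and set
\begin{gather*}
N=1+\Big\lceil\frac2{sh}\Big\rceil,\qquad \nu=\frac{a^2(2x^*-2x-h)}N,\\
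\frac p{1-p}=\exp(2a^2h+2\nu-12).
\end{gather*}
Note that $\nu\le a^2h\le1$. Repeat the following \textit{trial} until an extension is accepted.
\begin{enumerate}
\item With probability $1-p$, draw a \textit{plain} extension from the model. Otherwise, build a \textit{doubled} extension by calling $\mathsf{Tilt}$ with drift $2a$ on the four quarters of the interval, in order.
\item Query $N$ fresh rollouts to $x^*$ from the extended prefix, and $N$ from the unextended prefix. Let $U$ be $a$ times the difference of the two averages.
\item Accept a plain extension with probability $\sech(U-6)$, and a doubled one with probability $\sech(U+2\nu-6)$.
\end{enumerate}
The sampler calls $\mathsf{Tilt}$ with drift $b$ on $J=\lceil b^2\rceil$ consecutive intervals of length $1/J$. The recursion preserves $a^2h$.

\begin{lem}\label{l:brownian}
In the Brownian model, the sampler halts almost surely, returns Brownian motion with drift $b$, and satisfies $\EE T\le3000(J+J^2/s)$.
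\end{lem}

\begin{proof}
Let $X$ be the increment of a proposed extension. Then $U=aX+\xi$, where $\xi\sim\mathcal N(0,\nu)$ is independent of the extension. Put $\zeta=U-6$. We use the identity
\begin{equation}\label{e:sech}
(1+e^{2\zeta})\sech\zeta=2e^{\zeta}.
\end{equation}

\textit{Cost.} In a plain trial, $\zeta\sim\mathcal N(-6,v)$ with $v=a^2h+\nu\le2$. By \eqref{e:sech}, a trial is plain and accepted with probability
\[
\alpha\ge(1-p)\big(2e^{v/2-6}-e^{2v-12}\big).
\]
Hence $\alpha\ge e^{-6}$ and $\alpha/p\ge2e^3-1>39$. Whatever its recursive calls return, a call therefore starts at most $e^6$ trials and at most $4/39$ recursive calls on average. The expected number of calls at depth $\ell$ is at most $J(4/39)^\ell$, so the sampler halts almost surely. A trial at depth $\ell$ makes $2N\le4^{\ell+1}(1+J/s)$ queries of its own. Thus
\[
\EE T\le4e^6(J+J^2/s)\sum_{\ell\ge0}(16/39)^\ell\le3000(J+J^2/s).
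\]

\textit{Exactness.} Suppose first that the recursive calls are exact. With respect to the model, an extension is proposed and accepted with density
\[
(1-p)\,\EE_\xi\sech\zeta+p\,e^{2aX-2a^2h}\,\EE_\xi\sech(\zeta+2\nu).
\]
A Gaussian change of measure gives $\EE_\xi\sech(\zeta+2\nu)=\EE_\xi[e^{2\xi-2\nu}\sech\zeta]$. By the choice of $p$ and \eqref{e:sech}, the density equals $2(1-p)\EE_\xi e^\zeta$. This is proportional to $e^{aX}$, so the call is exact.

Now replace all calls at depth $\ell$ by exact samples. The output is then exact by induction. It differs from the real output with probability at most $J(4/39)^\ell$, which tends to zero. This last step is standard in perfect simulation \cite{huber}.
\end{proof}

To run the sampler on an LM, read position $x$ as $\lfloor xm\rfloor$ and divide all values by $\sigma$. We also \textit{truncate} it: if more than $M$ trials would be started in total, it stops and returns a fresh sample from the model. Then only positions on a grid of $K=sJ4^M$ equal cells are used.

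In the Brownian model, consider the vector of the $K$ cell increments. Let $\gamma_0$ and $\gamma_b$ be its laws under drifts $0$ and $b$, and let $\gamma^M$ be its law under the truncated sampler. The next lemma is proved in Appendix~\ref{app:transfer}.

\begin{lem}\label{l:transfer}
Fix $M$. Under the hypotheses of Theorem~\ref{t:exact}, $\dKL(\pi,q_D)\to\dKL(\gamma^M,\gamma_b)$, and $\EE T$ converges to its value for the truncated sampler in the Brownian model.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:exact}]
Let $\delta_M$ be the probability of truncation in the Brownian model. By Lemma~\ref{l:brownian}, $\delta_M\to0$, and
\[
\gamma^M=(1-\delta_M)\gamma'+\delta_M\gamma_0
\]
for a distribution $\gamma'$ with $(1-\delta_M)\gamma'\le\gamma_b$. Since $\dKL(\gamma_0,\gamma_b)=D$, convexity gives $\dKL(\gamma^M,\gamma_b)\le\delta_M(1+D)$. Choose $M$ to make this at most $\epsilon$. Truncation does not increase $T$, so Lemma~\ref{l:transfer} completes the proof.
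\end{proof}

\section{Lower Bound for Adaptive Search}\label{s:lower}

View the nonempty prefixes as the nodes of a tree. For a node $x$, let $\phi(x)$ be the indicator vector of $x$ and its ancestors, so that $R(x)=\langle\theta,\phi(x)\rangle$. For a node $e$, let $h_e\in\{1,\dots,k\}$ be one plus the distance from its depth to the first checkpoint at or after that depth.

The main step is a deterministic inequality. It uses the effective conductance recursion for trees \cite{lp}, which is a classical way to bound information flow \cite{ekps}. We sum the \textit{squares} of the conductances, and this sum telescopes.

\begin{lem}\label{l:leverage}
Let $x_1,\dots,x_\tau$ be distinct nodes at checkpoint depths, and let $\Pi$ be the orthogonal projection onto the span of the $\phi(x_i)$. Then
\[
\sum_e h_e^2\,\Pi_{ee}^2\le3k\tau .
\]
\end{lem}

\begin{proof}
Call the $x_i$ queried. Working up from the leaves, let $S_e$ be the sum of $c_{e'}$ over the children $e'$ of $e$, and set
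\[
c_e=\begin{cases}1,&e\text{ is queried},\\ S_e/(1+S_e),&\text{otherwise}.\end{cases}
\]
For a vector $f$ in the span, let $F_e$ be the sum of $f^2$ over $e$ and its descendants. We claim that $f(e)^2\le c_eF_e$. This is trivial if $e$ is queried. Otherwise, $f(e)$ is the sum of $f$ over the children of $e$. Induction and Cauchy--Schwarz give $f(e)^2\le S_e(F_e-f(e)^2)$, which is the claim. Since $\Pi_{ee}$ is the maximum of $f(e)^2$ over unit vectors in the span, we get $\Pi_{ee}\le c_e$.

Fix the $j$th segment, consisting of depths $(j-1)k+1,\dots,jk$. For $e$ in this segment, let $n_e$ count the queried nodes at depth $jk$ in its subtree. Let $B_e$ be the sum of $c$ over its descendants at depth $jk+1$. Then
\begin{equation}\label{e:ce}
c_e\le n_e/h_e+B_e .
\end{equation}
This is immediate for $h_e=1$. For $h_e>1$, induction gives $S_e\le n_e/(h_e-1)+B_e$. The map $u\mapsto u/(1+u)$ is increasing and $1$-Lipschitz on $[0,\infty)$, so $c_e\le n_e/(h_e-1+n_e)+B_e$. This implies \eqref{e:ce}.

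Let $a_t$ be the sum of $c_e$ at depth $t$, with $a_{m+1}=0$. Let $\tau_j$ be the number of queried nodes at depth $jk$. Put
\[
\alpha_h=a_{jk+1-h}-a_{jk+1},\qquad0\le h\le k.
\]
Then $\alpha_0=0$, and \eqref{e:ce} gives $\alpha_h\le\tau_j/h$ for $h\ge1$. At an unqueried node, $c_e^2\le c_eS_e=S_e-c_e$. At a queried node, $c_e^2\le S_e-c_e+2$. Summing over the segment and then summing by parts,
\begin{align*}
\sum_{e\text{ in segment }j}h_e^2c_e^2
&\le2\tau_j+\sum_{h=1}^kh^2(\alpha_{h-1}-\alpha_h)\\
&=2\tau_j+\sum_{h=1}^{k-1}(2h+1)\alpha_h-k^2\alpha_k\\
&\le3k\tau_j-k^2\big(a_{(j-1)k+1}-a_{jk+1}\big).
\end{align*}
The sum of the right side over $j$ is $3k\tau-k^2a_1\le3k\tau$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:fourth}]
Condition on the internal randomness of the algorithm, and count the output as one more query. Apply Gram--Schmidt to the query vectors in order, obtaining $u_1,\dots,u_{T+1}$. We take $u_i=0$ for a repeated or unused query. Each $u_i$ is determined by the earlier answers. Given those answers, the component of $\theta$ orthogonal to the earlier query vectors is still standard Gaussian. So $Z_i=\langle\theta,u_i\rangle$ is conditionally $\mathcal N(0,1)$ whenever $u_i\ne0$.

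Let $\Pi$ be the final projection, and put
\[
M_e=(\Pi\theta)(e)=\sum_iu_i(e)Z_i,\qquad\Pi_{ee}=\sum_iu_i(e)^2 .
\]
The polynomial $x^4-6x^2v+3v^2$, evaluated at the partial sums $(x,v)$ of these two series, is a martingale started at zero. Hence $\EE M_e^4\le6\,\EE[M_e^2\Pi_{ee}]$, and Cauchy--Schwarz gives
\[
\EE M_e^4\le36\,\EE\Pi_{ee}^2 .
\]
Since $\phi(Y)$ lies in the range of $\Pi$, the reward $R(Y)$ is the sum of $M_e$ along the path to $Y$. Along any complete path, $\sum h_e^{-2/3}\le3sk^{1/3}$. By H\"older's inequality,
\[
R(Y)^4\le27s^3k\sum_eh_e^2M_e^4,
\]
where we have enlarged the sum to the whole tree. Lemma~\ref{l:leverage} now gives
\[
\EE R(Y)^4\le27s^3k\cdot36\cdot3k(T+1)=2916\,sm^2(T+1).
\]
For the second bound, use $R(Y)^2\le m\|\Pi\theta\|^2$ and $\EE\|\Pi\theta\|^2\le T+1$.
\end{proof}

The Gaussian reward need not satisfy Assumption~\ref{a:steps} after every prefix, and its partial sums are not exactly its values. Appendix~\ref{app:repair} fixes both points with changes that an algorithm is unlikely to encounter.

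\begin{lem}\label{l:repair}
Let $m$ be large and let $Q$ be as in Theorem~\ref{t:lower}. There is a random reward $r$, always satisfying $\EE_Qr=0$ and item 1) of that theorem, with the following property. Consider any algorithm with $T+1\le m^2$. Let $\tilde Y$ be its output when queries return the values of $r$, and $Y$ its output when they return $R$. Then
\[
\EE|r(\tilde Y)|\le\EE|R(Y)|+C\sqrt{\log m}
\]
for an absolute constant $C$.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{t:lower}]
Take $D_0\ge1/c$, so that $T+1\le3c\max(D,D^2/s)\le m^2$. If the maximum is $D^2/s$, use the fourth moment in Theorem~\ref{t:fourth}. Otherwise, use the second moment. In both cases, $\EE|R(Y)|\le Cc^{1/4}\sqrt{Dm}$. For small $c$ and large $D_0$, Lemma~\ref{l:repair} then gives a realization of $r$ with
\[
\EE_\pi|W|\le\sqrt{Dm}/128 .
\]
For such $c$ and $D_0$, Lemma~\ref{l:frontier} applies to this reward with a small absolute $\epsilon$, and gives $G(D)\ge\sqrt{Dm}$. This proves the claim about the gain. The event $\{W>G(D)/16\}$ has $\pi$-probability at most $1/8$ by Markov's inequality. Its $q_D$-probability is at least $1-e^{-D/16}\ge7/8$.
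\end{proof}

\section{Conclusions}

For rewards with small value increments and stable accumulated variance, and for large budgets that are small relative to the response length, the worst-case query cost of alignment is $\Theta(D+D^2/s)$. The exponential cost of best-of-$n$ is therefore avoidable in this class, even with unbounded memory, while the quadratic gap between outcome and process rewards is not.

Our assumptions describe approximately Gaussian scores and do not cover pass/fail rewards. The converse is worst-case over rewards with long memory, so a particular short-memory reward may be cheaper to optimize. Open directions include the sharp constant, the optimal dependence on $\epsilon$ in Theorem~\ref{t:upper}, and budgets $m\delta$ with $\delta$ not small.

\section{AI Use Statement}

This paper, including its proofs, was written by an AI system.

\clearpage
\onecolumn
\appendices

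\section{Proof of Lemma~\ref{l:examples}}\label{app:examples}

Here and below, we use the Donsker--Varadhan inequality
\begin{equation}\label{e:dv}
\EE_qf\le\dKL(q,Q)+\log\EE_Qe^f .
\end{equation}

\begin{proof}
(i) Fix $\epsilon>0$ and let $E=\{|A_m/\sigma^2-1|>\epsilon\}$. If $\dKL(q,Q)\le D$, then \eqref{e:dv} with $f=\on_E\log(1/Q(E))$ gives
\[
q(E)\le\frac{D+\log2}{\log(1/Q(E))}\to0 .
\]
Since $0\le A_m/\sigma^2\le8\kappa$, it follows that $\limsup\eta(D)\le\epsilon$.

(ii) Treat $(Y_0,Y_1)$ as the first token. Let $\bar r$ be the stationary mean reward per step, and put
\[
H_j(y)=\EE\Big[\sum_{i=1}^jr(Y_{i-1},Y_i)\,\Big|\,Y_0=y\Big]-j\bar r .
\]
By geometric ergodicity, $H_j$ converges geometrically fast. The increment $d_1$ is bounded, and for $t\ge2$,
\[
d_t=r(Y_{t-1},Y_t)-\bar r+H_{m-t}(Y_t)-H_{m-t+1}(Y_{t-1}).
\]
So the increments are bounded uniformly in $m$, and we rescale $r$ to get $|d_t|\le1$. The same formula gives $A_t=\sum_{i<t}g(Y_i)+O(1)$ for a fixed function $g$, whose stationary mean is the asymptotic variance. Assumption~\ref{a:steps} follows for large $m$, and Assumption~\ref{a:clock} follows from the ergodic theorem.

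The sum $\Gamma=\sum_{i<m}g(Y_i)$ is itself a sum of local rewards, so its Doob martingale also has bounded increments. The Azuma--Hoeffding bound gives $\log\EE_Qe^{u(\Gamma-\EE_Q\Gamma)}\le Cu^2m$ for all real $u$. By \eqref{e:dv}, $|\EE_q\Gamma-\EE_Q\Gamma|=O(\sqrt{Dm})$ whenever $\dKL(q,Q)\le D$. Divide by $\sigma^2$.
\end{proof}

\section{Proof of Lemma~\ref{l:alg}}\label{app:alg}

\begin{proof}
Until $C_1$ is chosen, we use only $0<\lambda\le\sqrt{2D}/\sigma$, so the constants do not depend on $C_1$. In particular, $\lambda^2L\le2\kappa\epsilon^2$.

Fix a block and condition on the current prefix. Let $X$ be the change in value caused by the candidate $B$. Then $\EE X=0$ and $\EE[S\mid B]=X$. Burkholder's inequality \cite{hh} and Minkowski's inequality give
\[
\Big\|\sum_i\Delta_i\Big\|_4^2\le C\sum_i\|\Delta_i\|_4^2
\]
for martingale differences $\Delta_i$. Apply this to the tokens of a candidate, to the tokens of a rollout, and to the average of $N$ rollouts. By Assumption~\ref{a:steps}, we obtain $\|X\|_4\le C\sqrt L$ and $\|S\|_4\le C(\sqrt L+\sqrt{k/N})\le C\sqrt L$. Hence $\|\lambda X\|_4$ and $\|\lambda S\|_4$ are $O(\epsilon)$.

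By symmetry between the two candidates, the appended block has density $1+u$ with respect to $Q$, where
\[
u=\EE[\clip(\lambda S)\mid B]\in[-1,1],\qquad\EE u=0 .
\]
Since $|\clip(x)|\le|x|$ and $|\clip(x)-x|\le x^2$, we have $\|u\|_4=O(\epsilon)$ and $\|u-\lambda X\|_2=O(\epsilon^2)$. The Taylor series gives $(1+u)\log(1+u)\le u+u^2/2+|u|^3/2$ on $[-1,1]$. Therefore
\[
\lambda\,\EE[(1+u)X]=\lambda^2\EE X^2+O(\epsilon^3),\qquad
\EE[(1+u)\log(1+u)]\le\tfrac12\lambda^2\EE X^2+O(\epsilon^3).
\]
Let $\Delta A\in[0,8L]$ be the increase of $A_t$ over the candidate block. We have $\EE\Delta A=\EE X^2$ and $\lambda^2|\EE[u\,\Delta A]|=O(\epsilon^3)$. So we may replace $\EE X^2$ by $\EE[(1+u)\Delta A]$ in both estimates.

Now average over the prefix under $\pi$ and sum over the at most $4D/\epsilon^2$ blocks. By the chain rule for KL-divergence,
\begin{equation}\label{e:sum}
\lambda\,\EE_\pi W=\lambda^2\EE_\pi A_m+O(\epsilon D),\qquad
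\dKL(\pi,Q)\le\tfrac12\lambda^2\EE_\pi A_m+O(\epsilon D).
\end{equation}
Since $A_m\le8m$, the second bound gives $\dKL(\pi,Q)=O(D)$. By \eqref{e:eta}, $\EE_\pi A_m=(1+O(\epsilon))\sigma^2$. Substituting this into \eqref{e:sum} gives
\[
\dKL(\pi,Q)\le\big((1-C_1\epsilon)^2+C_2\epsilon\big)D,
\]
with $C_2$ independent of $C_1$. Choose $C_1=C_2$ and $\epsilon_0\le1/(2C_1)$. Then $\dKL(\pi,Q)\le D$, and the first part of \eqref{e:sum} gives $\EE_\pi W\ge(1-C\epsilon)\sigma\sqrt{2D}$.
\end{proof}

\section{Proof of Lemma~\ref{l:frontier}}\label{app:frontier}

\begin{proof}
For $|u|\le1$ and real $d$, we have $e^{ud}\le1+ud+u^2d^2/2+|u|^3e^{|d|}$. Applying this conditionally to each $d_t$ gives
\begin{equation}\label{e:mgf}
\EE_Q\exp\big(uW-\tfrac12u^2A_m-4|u|^3m\big)\le1 .
\end{equation}
Take $u=\sqrt{2D}/\sigma=O(\epsilon)$. By \eqref{e:dv}, every $q$ with $\dKL(q,Q)\le D$ satisfies
\[
u\,\EE_qW\le D+\tfrac12u^2\sigma^2(1+\epsilon)+4u^3m=2D(1+O(\epsilon)).
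\]
Together with Lemma~\ref{l:alg}, this proves the estimate for $G(D)$.

By \eqref{e:eta}, the estimate also applies to the budget $4D$, with $4\epsilon$ in place of $\epsilon$. If $D\ge16$, it applies to $D/16$ as well. After decreasing $\epsilon_0$, we thus have $G(4D)\ge\frac74G(D)$ and, if $D\ge16$, $G(D/16)\ge\frac15G(D)$. The first inequality shows that the constraint is active at $D$.

Let $\Lambda=\log\EE_Qe^{\beta W}$. By \eqref{e:dv},
\[
\beta G(D)-D=\Lambda\ge\beta G(D')-D'\qquad\text{for all }D'\ge0 .
\]
The choices $D'=0$ and $D'=4D$ give $D\le\beta G(D)\le4D$. For $D\ge16$, the choice $D'=D/16$ gives $\Lambda\ge(\frac15-\frac1{16})\beta G(D)\ge\beta G(D)/8$. Hence
\[
q_D\big(W\le G(D)/16\big)\le e^{\beta G(D)/16-\Lambda}\le e^{-D/16}.\qedhere
\]
\end{proof}

\section{Proof of Lemma~\ref{l:transfer}}\label{app:transfer}

\begin{proof}
Let $X(y)\in\RR^K$ list the changes of $V/\sigma$ over the $K$ cells of a response $y$, and put $z=W/\sigma=\sum_iX_i$.

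The martingale central limit theorem \cite[Corollary~3.1]{hh} states that a martingale array is asymptotically $\mathcal N(0,v)$ if its conditional variances sum to the constant $v$ in probability and the conditional Lindeberg condition holds. Assumption~\ref{a:steps} gives the Lindeberg condition uniformly over prefixes. By Assumption~\ref{a:clock} and Markov's inequality, the variance condition on a cell holds conditionally on the preceding prefix, uniformly over a set of prefixes of probability tending to one. Consequently,
\begin{equation}\label{e:clt}
\EE_Q\big[e^{\mathrm iuX_i}\mid\text{the prefix before cell }i\big]\to e^{-u^2/(2K)}\quad\text{in }L^1(Q),\qquad u\in\RR .
\end{equation}
In particular, $X(Y)$ converges in law to $\gamma_0$ when $Y\sim Q$.

The truncated sampler draws at most $B$ cells, where $B$ does not depend on $m$. Generate in advance a $B$-ary tree of depth $K$, in which the children of each node are independent one-cell continuations under $Q$. Whenever the sampler needs a fresh cell, it takes the next unused child. Let $\Xi$ be the array of changes of $V/\sigma$ on the edges of this tree. Given the tree, the probability of returning leaf $\ell$ is a continuous function $p_\ell(\Xi)$, and the expected number of queries is a bounded continuous function of $\Xi$. These functions are the same for every $m$ and for the Brownian model. The density of $\pi$ with respect to $Q$ is
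\[
\rho(y)=\sum_\ell\EE\big[p_\ell(\Xi)\mid\text{leaf }\ell\text{ carries }y\big]\le B^K .
\]
The same formula in the Brownian model gives a bounded continuous density $g=d\gamma^M/d\gamma_0$.

Condition on the response at leaf $\ell$, and consider the joint characteristic function of the increments off its path. Integrate these edges out one at a time, deepest first. The prefix above each edge is unconditionally distributed according to $Q$. So, by \eqref{e:clt}, each step produces a Gaussian factor with an $L^1$ error of $o(1)$. The conditional law of the off-path increments therefore converges weakly, in probability, to that of independent $\mathcal N(0,1/K)$ variables.

It follows that $\Xi$ converges in law to its Brownian counterpart, which proves the claim about $\EE T$. Moreover, $p_\ell$ is bounded and uniformly continuous on compact sets, and $X(Y)$ is tight. Hence $\rho(Y)-g(X(Y))\to0$ in $Q$-probability.

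Next, let $\Lambda_m(u)=\log\EE_Qe^{uz}$. By \eqref{e:mgf} and $A_m\le8m$, we have $\Lambda_m(u)\le8\kappa u^2$ whenever $|u|\le\sigma$. Uniform integrability gives $\Lambda_m(u)\to u^2/2$ for every $u$, and convexity gives $\Lambda_m'(u)\to u$. The tilt by $e^{uz}$ has divergence $u\Lambda_m'(u)-\Lambda_m(u)$ from $Q$. This is continuous and increasing for $u\ge0$, and it tends to $u^2/2$. So, for large $m$, $q_D$ is the tilt with a parameter $b_m\to b$.

Since $\rho$ is bounded and $\EE_Qz^2=1$, we conclude that
\begin{align*}
\dKL(\pi,q_D)&=\EE_Q[\rho\log\rho]-b_m\EE_Q[\rho z]+\Lambda_m(b_m)\\
&\to\int g(x)\Big(\log g(x)-b\sum_ix_i+\frac{b^2}2\Big)\,d\gamma_0(x)=\dKL(\gamma^M,\gamma_b).\qedhere
\end{align*}
\end{proof}

\section{Proof of Lemma~\ref{l:repair}}\label{app:repair}

\begin{proof}
We construct weights $\tilde\theta$ that have conditional mean $0$ and conditional variance exactly $1$ after every prefix.

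Let $p=m^{-4}$ and $\omega=10\sqrt{\log m}$. Let $\bar\theta_e$ be $\theta_e$ clipped to $[-\omega,\omega]$. For large $m$, we have $\PP(\bar\theta_e\ne\theta_e)\le p$ and $1-p^2\le\EE\bar\theta_e^2\le1$. Independently of the weights and of each other, \textit{mark} the nodes with probability $p$. For a prefix $x$ of length less than $m$, write $\langle\cdot\rangle$ for the average over its children under $Q(\cdot\mid x)$, and put
\[
\mu_0=\langle\on_{\text{marked}}\rangle,\qquad
\mu_1=\langle\bar\theta\,\on_{\text{unmarked}}\rangle,\qquad
\mu_2=\langle\bar\theta^2\on_{\text{unmarked}}\rangle .
\]
Call $x$ \textit{good} if
\[
|\mu_0-p|\le\frac p{10},\qquad|\mu_1|\le\frac p{10},\qquad|\mu_2-(1-p)|\le\frac p{10},\qquad\langle e^{|\theta|}\rangle\le3 .
\]
Each of the four averages has variance $O(p^3)$, because $\sum_aQ(a\mid x)^2\le m^{-12}=p^3$. Also $\EE e^{|\theta_e|}<2.8$. By Chebyshev's inequality, $x$ fails to be good with probability $O(p)$.

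Suppose that $x$ is good. Set $\tilde\theta=\bar\theta$ on its unmarked children. On the marked children, we need conditional mean $-\mu_1/\mu_0\in[-\frac19,\frac19]$ and conditional second moment $(1-\mu_2)/\mu_0\in[\frac9{11},\frac{11}9]$. Every token has probability at most $p^3$, so the marked children can be split into two sets whose conditional probabilities are $\frac12+O(p^2)$. A function that is constant on each set attains the two required moments, and for large $m$ it has absolute value at most $2$. We then have
\[
\langle\tilde\theta\rangle=0,\qquad\langle\tilde\theta^2\rangle=1,\qquad\langle e^{|\tilde\theta|}\rangle\le3+2pe^2\le4 .
\]
If $x$ is not good, split all its children into two sets of probability $\frac12+O(p^3)$, and use a two-valued function with mean $0$ and variance $1$. Its absolute value is at most $1.1$, so $\langle e^{|\tilde\theta|}\rangle\le4$ again.

Define $r(y^m)=\sum_t\tilde\theta_{y^t}$. Then $V(y^t)=\sum_{i\le t}\tilde\theta_{y^i}$, $\EE_Qr=0$, $A_t=t$ and $\sigma^2=m$. In particular, $\eta=0$, and item 1) of Theorem~\ref{t:lower} holds. Also $|r|\le m\omega$.

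Run the algorithm with both oracles, using the same internal randomness and the same LM samples. Count the output as a last query. The run with $R$ touches at most $(T+1)m\le m^3$ nodes. The two runs coincide, with $r(\tilde Y)=R(Y)$, unless one of these nodes is marked, has a clipped weight, or has a parent that is not good.

In the run with $R$, when a node is first touched, its weight and mark are independent of all earlier answers. When a child of $x$ is touched for the first time, the same is true of the weights and marks of all children of $x$. A union bound therefore gives probability $O(m^3p)=O(1/m)$ for the exceptional event. Hence
\[
\EE|r(\tilde Y)|\le\EE|R(Y)|+m\omega\cdot O(1/m)\le\EE|R(Y)|+C\sqrt{\log m}.\qedhere
\]
\end{proof}

\end{document}
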